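# A Square Root Law for Complete Fault Tolerance of Wide Sigmoidal Neural Nets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many hidden units a feedforward net of logistic units needs in order to classify correctly under any $k$ faults. Modular redundancy multiplies the size of the net by $2k+1$. For nets with a fixed number (at least two) of hidden layers and growing width, we show that the best possible factor, in the worst case over tasks, is $\Theta(\sqrt k)$.

A coding procedure converts any single-output net with $N$ hidden units in $L$ layers into one with $O(N\sqrt k)+Lk^{O(1)}$ hidden units. On a prescribed compact set that avoids the decision boundary, the new net gives the same classification under any $k$ faults of hidden units, weights or biases. Faulty parameters of the output unit must stay within the weight range of the net. No reliable encoder or decoder is assumed.

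A matching lower bound holds for every topology, even if units can only be stuck at 0 or 1. There are finite tasks, solved by $N$ hidden units, on which every tolerant net needs $\frac12N\sqrt{k+1}-O(k^2)$ hidden units. Both bounds concern real weights of unrestricted size and precision, and the hard tasks contain very close patterns of opposite classes.

## I Introduction

A neural net built in hardware will eventually contain faulty components. Since von Neumann [2], the standard protection has been to compute everything several times and vote, which takes $2k+1$ copies for $k$ faults. Neural units can form long weighted sums, so it is natural to hope that they can be protected more cheaply.

Phatak and Koren [1] raised this question quantitatively and sought a bound on redundancy that would hold for any net. They proved that replication of the hidden units needs at least three groups to mask every single fault, provided some output link is essential. Their experiments led them to recommend triple modular redundancy for most nets. Their theorem allows any initial net, but the tolerant net must consist of replicas of it. The size of the *smallest* tolerant net, and its growth with the number of faults, remained undetermined.

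Tchernev et al. [3, 4] continued this work for trained nets and for encoding problems. El Mhamdi and Guerraoui [5] bounded the number of failures that a given net survives in terms of its weights. Zlokapa et al. [6] simulated Boolean formulas with neurons subject to random noise. Dutta et al. [7] protected the matrix products of a deep net with polynomial codes, found independently by Yu et al. [8]. In [7], however, every processor repeats the decoding and the activation, and some verification steps are assumed reliable. Spielman [9] and Anshu et al. [10] protect circuits of bounded fan-in over finite alphabets. Applied to a dense net, such schemes spend gates on every weight, and their cost grows with the precision. To our knowledge, none of this work gives a factor $o(k)$ in the number of units at arbitrary precision, or excludes a constant factor for all topologies.

We determine the order of this factor for wide logistic nets. Theorem 1 achieves $O(\sqrt k)$ whenever the average layer width exceeds a fixed polynomial in $k$. Theorem 2 shows that a tolerant net with $M$ hidden units and $d$ inputs can set at most
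$$(M+1)\Big(d+k+1+\frac{M}{k+1}\Big)$$
positions of its decision boundary independently and to arbitrary precision. Such a net may have about $M^2/2$ weights between its units. Thus fault tolerance forfeits all but a fraction $O(1/k)$ of their degrees of freedom when $M$ is large compared with $k(d+k)$.

Section II fixes the model. Section III presents the coding procedure, and Section IV the lower bound. Section V combines them and extends the lower bound to almost every fully connected net. Two technical proofs are given in the appendix.

## II Topology and Fault Models

**(a) Topology :** A net has an input $x\in\mathbb R^d$, hidden units $1,\dots,M$, and one output unit $M+1$. Unit $t$ computes
$$y_t=\sigma(z_t),\qquad z_t=w_{t0}+\sum_{1\le r<t}w_{tr}y_r+\langle a_t,x\rangle,\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1}$$
All parameters are arbitrary reals. The symmetric sigmoid gives the same model after a linear change of parameters. The input is put in class 1 if $z_{M+1}>0$ and in class 0 if $z_{M+1}<0$.

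A net has $L$ layers if its hidden units can be divided into $L$ ordered sets so that each link between them goes to a later set. Links may skip layers. A *task* is a set of inputs with prescribed classes. As in [1], redundancy is measured in hidden units.

**(b) Fault Models :** Let $k\ge1$. A net is *completely $k$-tolerant* on a task if it solves the task under any combination of at most $k$ of the following faults.

1. A hidden unit emits an arbitrary value in $[0,1]$.
2. A weight or bias of a hidden unit takes an arbitrary real value.
3. A weight or the bias of the output unit takes an arbitrary value in $[-W,W]$, where $W$ is the largest parameter magnitude in the fault-free net.

The faults may depend on the input. They include the stuck-at $0$ and $\pm W$ parameter faults of [1]. The inputs and the sign test at the output are assumed correct.

A net is *weakly $k$-tolerant* if it solves the task whenever at most $k$ hidden units are stuck at 0 or 1. Such an assignment of stuck values is called a *stuck pattern*. Our construction is completely tolerant, while our lower bound needs only weak tolerance.

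Below, $C$ denotes absolute constants, and $\mathrm{poly}(k)$ denotes a quantity at most $Ck^C$.

## III A Coding Procedure to Build a Fault Tolerant Net

The procedure stores about $\sqrt k$ signals in one polynomial and distributes its values over $O(k)$ groups of units. Put
$$p=\lceil\sqrt k\,\rceil,\qquad \kappa=2p^2,\qquad P=\kappa+4k+2 .$$

A *circuit* is a straight line program over the reals whose steps are affine combinations, products, $\sigma$, and the ramp $\rho(v)=\min\{1,\max\{0,v\}\}$. Its *cost* is the number of inputs and non-affine steps. The first lemma is standard.

**Lemma 1 :** *A circuit of cost $n$ can be approximated on any compact set, to any accuracy, by affine functions of the unit outputs of a net with at most $Cn$ units.*

**Proof :** As $\gamma\to0^+$, uniformly on compact sets,
$$\frac{4\sigma(\gamma v)-2}{\gamma}\to v,\qquad \frac{\sigma(1+\gamma v)+\sigma(1-\gamma v)-2\sigma(1)}{\gamma^2\sigma''(1)}\to v^2,\qquad v\,(2\sigma(v/\gamma)-1)\to|v|. \tag{2}$$
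Also $4uv=(u+v)^2-(u-v)^2$ and $2\rho(v)=1+|v|-|v-1|$. So each input or non-affine step needs $O(1)$ units, and affine steps are absorbed into the weights. Since all steps are continuous, their accuracies can be chosen from last to first. **Q.E.D.**

Only circuits as just defined are available, so we cannot divide or test for zero. The next lemma decodes without these operations. Its starting point is Peterson's rank criterion [14].

**Lemma 2 :** *For $n\ge1$ and $R,\tau>0$ there are $\tau'>0$ and a net with $O(nk)+\mathrm{poly}(k)$ units and inputs $v_{r\alpha}$ $(1\le r\le n,\ 1\le\alpha\le P)$ with the following property. Let $f_1,\dots,f_n$ be polynomials of degree less than $\kappa$ with coefficients in $[-R,R]$. Suppose that, for some set $F$ of at most $k$ positions,*
$$|v_{r\alpha}-f_r(\alpha)|\le\tau'\qquad\text{for all } r \text{ and all }\alpha\notin F .$$
*Then fixed affine functions of the unit outputs give all coefficients of the $f_r$ within $\tau$. The entries with $\alpha\in F$ may be arbitrary reals.*

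Evaluating every activation $2k+1$ times would be too expensive. We instead check many activations together through the addition law of $\sigma$. Addition laws were used for program testing by Rubinfeld [13].

**Lemma 3 :** *There is $m=\mathrm{poly}(k)$ such that, for all $R,\eta>0$, some circuit with inputs $z\in[-R,R]^m$ has the following properties. It evaluates $\sigma(z_1),\dots,\sigma(z_m)$ in $m$ "unprotected" steps. It also uses $O(m)$ products and $O(m/k)$ "protected" evaluations of $\sigma$ or $\rho$. If at most $k$ unprotected results are replaced by arbitrary numbers in $[0,1]$, then for each $i$ its $i$th output lies in $[0,1]$ and is within $\eta$ of $\sigma(z_i)$.*

Lemmas 2 and 3 are proved in the appendix.

**Theorem 1 :** *Let a net have $N$ hidden units in $L\ge1$ layers, and let $K$ be a compact set of inputs on which the weighted sum of its output unit never vanishes. There is a net with at most*
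$$C\,(N\sqrt k+Lk^C)$$
*hidden units that classifies $K$ in the same way and is completely $k$-tolerant on $K$.*

The bound does not depend on $K$, on $d$, or on the weights.

**Proof :** The new hidden units are partitioned into *groups* $1,\dots,P$ and a number of *helpers*. A faulty link is charged to the unit it enters. A group or helper containing no fault is *sound*. At most $k$ of them are unsound.

A group *holds* a number if that number is a fixed affine function of the outputs of its units. A polynomial $f$ of degree less than $\kappa$ is *stored* if each sound group $\alpha$ holds $f(\alpha)$. By Lemma 2, any sound group or helper can decode stored polynomials. A *register* is a vector $u\in\mathbb R^p$, stored as $u(X)=\sum_{J=0}^{p-1}u_JX^J$. Steps 1 to 4 are described with exact values, and Step 5 deals with accuracy.

**Step 1. Linear maps.** Let $T$ be a fixed linear map on the polynomials of degree less than $\kappa$. It can be applied to $n$ stored polynomials with $O(nk)+\mathrm{poly}(k)$ units. We decode a bivariate polynomial in each direction in turn, as in [9, 10].

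Take the polynomials $\kappa$ at a time, padding with zeros, and put
$$F(X,Y)=\sum_{i=0}^{\kappa-1}f_i(X)Y^i,\qquad H(X,Y)=\sum_{i=0}^{\kappa-1}(Tf_i)(X)Y^i .$$
Sound group $\alpha$ holds $F(\alpha,\beta)$ for every $\beta$. Group $\beta$ decodes $F(X,\beta)$ from these values. If sound, it then holds $H(\alpha,\beta)$ for every $\alpha$. Finally group $\alpha$ decodes $H(\alpha,Y)$, whose coefficients are the numbers $(Tf_i)(\alpha)$.

Each of the $P$ groups uses Lemma 2 twice, on $\lceil n/\kappa\rceil$ polynomials. This gives the stated count.

**Step 2. Weighted sums.** Suppose that the outputs of earlier layers are in registers $y_g$, and that we want the register with entries
$$z_I=c_I(x)+\sum_g\sum_{J=0}^{p-1}w_{IgJ}\,y_{gJ}\qquad(0\le I<p),$$
where $c_I$ is affine. Following [7, 8], put
$$\Phi(X)=\sum_Ic_I(x)X^{pI+p-1}+\sum_gy_g(X)\sum_{I,J}w_{IgJ}X^{pI+p-1-J}. \tag{3}$$
Its degree is at most $p^2+p-2<\kappa$. Its coefficient of $X^{pI+p-1}$ is $z_I$, because $J'-J=p(I-I')$ with $0\le J,J'<p$ forces $J=J'$ and $I=I'$.

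The value $\Phi(\alpha)$ is affine in $x$ and in numbers held by group $\alpha$, so that group obtains it with one unit. Step 1 then extracts the register $(z_I)$. Thus $n$ such registers cost $O(nk)+\mathrm{poly}(k)$ units, however many weights are involved.

**Step 3. Coordinatewise operations.** Consider one circuit step, applied in every coordinate of a list of $n$ registers. Affine steps need no units. The other steps are performed as follows.

(i) *Products.* We use packed multiplication [11, 12]. By Step 1, replace each operand by the polynomial of degree less than $p$ whose values at $-1,\dots,-p$ are its entries. Each group multiplies its two values. This stores a polynomial of degree at most $2p-2$. Step 1 turns its values at $-1,\dots,-p$ into a register. The count is $O(nk)+\mathrm{poly}(k)$.

(ii) *Protected evaluations.* Every group decodes all $n$ registers and applies $\sigma$ or $\rho$ to their entries. It then holds its values of the new registers. The count is $O(nk^2)+\mathrm{poly}(k)$.

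(iii) *Unprotected evaluations.* One new helper decodes the registers and feeds each entry to a single logistic unit. Let $\tilde y_0,\dots,\tilde y_{p-1}$ be the outputs for one register. Group $\alpha$ uses one unit to obtain $\sum_J\tilde y_J\alpha^J$. The count is $O(nk)+\mathrm{poly}(k)$. Even if the helper is unsound, all sound groups read the same numbers $\tilde y_J\in[0,1]$, so a valid register is stored.

**Step 4. One layer.** For a layer of $N_\ell$ units, let $n=\lceil N_\ell/(pm)\rceil$ and pad the layer to $pmn$ units. Compute its weighted sums by Step 2. Then use Step 3 to run $pn$ copies of the circuit of Lemma 3 in parallel, one step at a time. Each unprotected step has its own helper, so at most $k$ unprotected results are corrupted in any copy. The number of units is
$$O(m)\cdot O(nk)+O(m/k)\cdot O(nk^2)+\mathrm{poly}(k)=O(N_\ell\sqrt k)+\mathrm{poly}(k). \tag{4}$$
After the last layer, Step 2 stores the weighted sum $z$ of the original output unit.

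**Step 5. Accuracy.** Define the *ideal run* to be the exact computation above, in which the results of unsound helpers are the numbers they actually emit. All layer outputs in this run lie in $[0,1]$, so all weighted sums lie in a fixed interval $[-R,R]$. Choose $\eta$ so small that an error of at most $\eta$ at every original hidden unit changes $z$ by less than half its minimum modulus on $K$. By Lemma 3, the ideal value of $z$ has the correct sign and is bounded away from zero.

The circuits of Lemma 3 are now fixed. Hence all ideal values lie in a bounded set that does not depend on the new weights. For each operation and each $\tau>0$, Lemmas 1 and 2 supply weights and a $\tau'>0$ such that operands held within $\tau'$ give results held within $\tau$. Choose these tolerances from the last operation to the first.

This is valid for all faults. Indeed, a sound group or helper reads another group only through the inputs of a decoder, where the values from unsound groups may be arbitrary.

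**Step 6. Output.** Each of $2k+1$ groups decodes $z$ and feeds two units computing $\sigma(z/\gamma)$ and $\sigma(-z/\gamma)$. For small $\gamma$, their difference in a sound group is within $1/(4k+2)$ of the correct sign $\pm1$. Connect each pair to the output unit with weights $W$ and $-W$, where $W$ exceeds every other parameter magnitude. Give the output unit bias zero.

Suppose the correct sign is positive, the other case being symmetric. If $k_1$ of these groups are unsound and $k_2$ output parameters are faulty, then $k_1+k_2\le k$, and the weighted sum is at least
$$(2k+1-k_1)W-\tfrac12W-k_1W-2k_2W\ \ge\ \tfrac12W .$$
Summing (4) over the layers completes the proof. **Q.E.D.**

## IV A Lower Bound on Redundancy for Arbitrary Topologies

Fix any $D$ parametrized lines $x_i(u)=x_i+uv_i$ in $\mathbb R^d$. For $b\in\mathbb R^D$ and $\varepsilon>0$, let $\mathcal T(b,\varepsilon)$ be the task that puts
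$$x_i(b_i-\varepsilon)\ \text{ in class 1},\qquad x_i(b_i+\varepsilon)\ \text{ in class 0}\qquad(1\le i\le D).$$
Solving it means placing the decision boundary at $D$ prescribed positions. Write $\mu=\mu(M,k)=\sum_{j\le k}\binom Mj$.

**Theorem 2 :** *Suppose that*
$$D>(M+1)\Big(d+k+1+\frac M{k+1}\Big). \tag{5}$$
*Let $G$ be the set of $b\in(0,1)^D$ for which some net with at most $M$ hidden units, of any topology, is weakly $k$-tolerant on $\mathcal T(b,\varepsilon)$. Then*
$$\operatorname{vol}(G)\le\varepsilon\cdot2^{\,8\mu+(M+d+D)^C}.$$

Multiplying (5) by $k+1$ shows that it holds whenever
$$M<\sqrt{(k+1)D}-(k+1)(d+k+1). \tag{6}$$

The proof uses the polynomial method. Let $\mathcal P$ be the $\mu$-dimensional space of multilinear polynomials of degree at most $k$ in $y_1,\dots,y_M$. Let $\|\varphi\|$ be the sum of the absolute values of the coefficients of $\varphi$. We first show that $k$ stuck units can violate any relation $\varphi(y)=0$ with $0\ne\varphi\in\mathcal P$, however the later units respond.

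**Lemma 4 :** *For every net with $M$ hidden units, every input and every $\varphi\in\mathcal P$, there is a stuck pattern under which the hidden outputs satisfy $|\varphi(y)|\ge16^{1-\mu}\|\varphi\|$.*

**Proof :** We prove this for any system in which an unstuck $y_t$ is a function of $y_1,\dots,y_{t-1}$ with values in $[0,1]$. If $M=0$ or $k=0$, then $\varphi$ is constant and $\mu=1$. Otherwise use induction on $M$, and put
$$c_0=16^{1-\mu(M-1,k)},\qquad c_1=16^{1-\mu(M-1,k-1)} .$$
By Pascal's rule, $16^{1-\mu}=c_0c_1/16$.

Let $\|\varphi\|=1$ and let $a$ be the unstuck value of $y_1$. Write $\varphi=\varphi_0+(y_1-a)\varphi_1$, where $\varphi_0,\varphi_1$ do not involve $y_1$ and $\deg\varphi_1\le k-1$.

If $\|\varphi_0\|\ge c_1/8$, leave unit 1 alone and apply induction to $\varphi_0$. This gives $|\varphi(y)|\ge c_0c_1/8$.

Otherwise $1\le\|\varphi_0\|+2\|\varphi_1\|$ gives $\|\varphi_1\|\ge7/16$. Stick unit 1 at whichever of 0 and 1 is farther from $a$, and apply induction to $\varphi_1$ with $k-1$ faults. This gives $|\varphi(y)|\ge7c_1/32-c_1/8\ge c_1/16$. **Q.E.D.**

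Let $\theta\in\mathbb R^\nu$ collect all the parameters in (1), so that $\nu\le(M+1)(M+d+1)$. Denote the components of a vector $\delta\in\mathbb R^\nu$ by $\delta w_{tr}$ and $\delta a_t$.

**Lemma 5 :** *Assume (5), and let $\delta_1,\dots,\delta_D\in\mathbb R^\nu$. There are $\varphi_1,\dots,\varphi_D\in\mathcal P$, not all zero, such that for every $y\in\mathbb R^M$ the vector $\delta=\sum_j\varphi_j(y)\delta_j$ satisfies*
$$\delta a_t=0,\qquad \delta w_{t0}+\sum_{1\le r<t}\delta w_{tr}\,y_r=0\qquad(1\le t\le M+1). \tag{7}$$

**Proof :** Regard (7) as polynomial identities in $y$. They are homogeneous linear equations in the $D\mu$ coefficients of the $\varphi_j$. For each $t$, the first identity gives $d\mu$ equations. The second gives one for each monomial that can occur, and these are of three kinds:

- $\mu$ multilinear monomials of degree at most $k$;
- $\binom M{k+1}\le\mu M/(k+1)$ multilinear monomials of degree $k+1$;
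- at most $k\mu$ products of a monomial of the first kind with one of its own variables.

By (5), there are fewer equations than unknowns. **Q.E.D.**

In a run whose hidden outputs are $y$, a parameter change satisfying (7) has no first-order effect on any unit. This follows from (1) by induction on $t$, stuck units being constant. We shall use Lemma 4 to find a run in which such a change is nevertheless supposed to move the decision boundary.

To pass from derivatives to volumes we use Khovanskii's theorem [16], which was applied to sigmoidal nets by Karpinski and Macintyre [17]:

*Let $F_1,\dots,F_r$ be analytic on $\mathbb R^n$, with each first partial derivative of $F_i$ a polynomial of degree at most $\Delta$ in the coordinates and $F_1,\dots,F_i$. Then $n$ equations that are polynomial of degree at most $\Delta$ in the coordinates and the $F_i$ have at most $2^{r(r-1)/2}\Delta^n(2n\Delta)^r$ nonsingular solutions.*

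**Proof of Theorem 2 :** By adding unconnected units, we may assume that there are exactly $M$ hidden units. Put $c=16^{1-\mu}$ and $h=c/(4k)$.

**[I] Choice of a smoothly varying net.** For each $i$ and each stuck pattern $S$, consider the two functions
$$z_{M+1}(\theta,x_i(b_i-\varepsilon),S),\qquad -z_{M+1}(\theta,x_i(b_i+\varepsilon),S).$$
List these, together with $R-|\theta|^2$, as $g_e(b,\theta)$ for $e\in E$. Then $|E|\le2D\,3^M+1$. Let $G_R$ be the open set of $b\in(0,1)^D$ for which some $\theta$ has all $g_e>2$. Scaling the output parameters shows that $G$ is the increasing union of the $G_R$. It suffices to bound $\operatorname{vol}(G_R)$ independently of $R$.

Choose $\tau\in(1,2)^E$, $\omega\in(0,1)^\nu$ and $s\in(0,h)$ uniformly and independently. Call the numbers in $s+h\mathbb Z$ *levels*. For $A\subseteq E$, consider the following system in $(\theta,\lambda)$:
$$g_e(b,\theta)=\tau_e\quad(e\in A),\qquad \sum_{e\in A}\lambda_e\nabla_\theta g_e(b,\theta)=\omega. \tag{8}$$
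For fixed $b$, Sard's theorem gives the following with probability one, for every $A$.

(a) Wherever the first set of equations in (8) holds, the gradients $\nabla_\theta g_e$, $e\in A$, are linearly independent.

(b) Every solution of (8) is nonsingular. In particular, there are at most countably many.

(c) For each of these solutions and all $i,S,t$, no level is a critical value of $u\mapsto y_t(\theta,x_i(u),S)$.

The exceptional set of $(b,\tau,\omega,s)$ is a countable union of compact sets, hence measurable. By Fubini's theorem we can fix $\tau,\omega,s$ so that (a) to (c) hold for almost every $b$.

Take such a point $b\in G_R$, and minimize $\langle\omega,\theta\rangle$ on the nonempty compact set where all $g_e\ge\tau_e$. Let $A$ be the set of constraints active at a minimizer. By (a), $|A|\le\nu$, and the minimizer with its Lagrange multipliers solves (8). By (b), this solution extends to a smooth solution $\theta(\cdot),\lambda(\cdot)$ near $b$. We use the inequalities $g_e\ge\tau_e$ only at $b$ itself.

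**[II] A level crossing that does not follow $b$.** Apply Lemma 5 with $\delta_j=\partial\theta/\partial b_j$. Normalize the polynomials and choose $i$ so that $\|\varphi_i\|=\max_j\|\varphi_j\|=1$. By Lemma 4, some stuck pattern $S$ gives $|\varphi_i(y)|\ge c$ on the input $x_i(b_i-\varepsilon)$.

Keep $\theta$ and $S$ fixed, and increase $u$ from $b_i-\varepsilon$. Stop as soon as the output of some unit $t\le M+1$ equals a level $\ell$:
$$y_t(\theta,x_i(u),S)=\ell. \tag{9}$$
This happens by $u=b_i+\varepsilon$, because $y_{M+1}$ goes from at least $\sigma(1)$ to at most $\sigma(-1)$, and $\sigma(1)-\sigma(-1)>1/4\ge h$.

Up to this point each hidden output has moved by at most $h$. The vector $y^*$ of hidden outputs at the stopping point therefore satisfies $|\varphi_i(y^*)|\ge c-kh\ge c/2$.

By (c), equation (9) with $\theta=\theta(b)$ determines $u$ locally as a smooth function of $b$. Differentiate it in the direction
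$$\xi=(\varphi_1(y^*),\dots,\varphi_D(y^*)).$$
The vector $\partial_\xi\theta$ satisfies (7) at $y^*$, so it contributes nothing. Since $\partial y_t/\partial u\ne0$, we get $\partial_\xi u=0$. Hence $|\partial_\xi(u-b_i)|=|\xi_i|\ge c/2$. As all $|\xi_j|\le1$, there is a $j$ with
$$|u-b_i|\le\varepsilon,\qquad \Big|\frac{\partial(u-b_i)}{\partial b_j}\Big|\ge\frac c{2D}. \tag{10}$$

**[III] Such crossings are rare.** Fix a label $(A,i,S,t,\ell,j)$ with $|A|\le\nu$. The solutions $(b,\theta,\lambda,u)$ of (8) and (9) that are nonsingular in $(\theta,\lambda,u)$ form a manifold with local coordinates $b$. Let $\Sigma$ be its subset where $b\in(0,1)^D$ and (10) holds. By [II], the projections of these sets to $b$ cover almost all of $G_R$.

Let $\psi:\Sigma\to\mathbb R^D$ return $b$ with its $j$th coordinate replaced by $u-b_i$. By (10), its image has volume at most $2\varepsilon$ and its Jacobian has modulus at least $c/(2D)$. In particular, each fibre of $\psi$ consists of nonsingular solutions of the square system formed by (8), (9) and $\psi=\text{constant}$.

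This system has at most $D+2\nu+1$ variables and involves at most $\nu+1$ runs of the net. Take the unit outputs in these runs, in order, as the functions $F_i$ of Khovanskii's theorem. Since $\sigma'=\sigma(1-\sigma)$, the theorem applies with $\Delta=O(M+1)$. So each fibre has at most $B=2^{(M+d+D)^{O(1)}}$ points. By the area formula, the projection of $\Sigma$ has volume at most
$$\frac{2D}{c}\cdot2\varepsilon B .$$

The number of labels is at most $(|E|+1)^\nu D^2\,3^M(M+1)\cdot5k/c$. Since $k<D$ and $c^{-2}\le2^{8\mu}$, summing over the labels proves the theorem. **Q.E.D.**

A few perfect voters do not remove this obstruction. Suppose that $V$ of the hidden units never fail. Use polynomials in the outputs of the other hidden units only, and in (7) require the changes of weights leaving the perfect units to vanish. The same proof then applies with $d+V$ in place of $d$.

## V Results on a Canonical Problem and on Generic Nets

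Consider the *table comparison problem*. The input is $(i,j,u)$ with $1\le i,j\le n$, and the net must compare $u$ with the entry $b_{ij}$ of a fixed table. More precisely, the task is $\mathcal T(b,\varepsilon)$ on the $n^2$ lines $u\mapsto(i,j,u)$ in $\mathbb R^3$. It has $2n^2$ patterns.

**Theorem 3 :** *For $n\ge2$ and $k\ge1$ there is $\varepsilon\ge2^{-n^{Ck}}$ such that the following hold for all tables $b\in(0,1)^{n\times n}$ outside a set of volume at most $2^{-n}$.*

*(i) The task is solved by a net with $2n$ hidden units in two layers.*

*(ii) Every net that is weakly $k$-tolerant on it has at least $n\sqrt{k+1}-(k+1)(k+4)$ hidden units.*

**Proof :** (i) Put $\beta_{ar}=\sigma^{-1}(b_{ar})$ and $\beta_{0r}=0$. For $1\le a,r\le n$, use the units
$$y_a=\sigma\big(\Lambda(i-a+\tfrac12)\big),\qquad y'_r=\sigma\Big(\Lambda(j-r)+\sum_a(\beta_{ar}-\beta_{a-1,r})\,y_a\Big).$$
As $\Lambda\to\infty$, the output $y'_r$ tends to $1$, $b_{ij}$ or $0$ according as $r<j$, $r=j$ or $r>j$. Hence $\sum_ry'_r-j+1-u$ tends to $b_{ij}-u$. For large $\Lambda$, this weighted sum solves the task.

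(ii) We may assume that the bound is positive, which implies $k<n$. Let $M$ be the largest integer strictly below it. Then $M\le n^2$, and (6) holds with $d=3$ and $D=n^2$. Apply Theorem 2, noting that $\mu\le(M+1)^k$. **Q.E.D.**

Consider all finite tasks solved by nets with at most $N$ hidden units in at most $L$ layers. Let $M_k(N,L)$ be the least number of hidden units that suffices for complete $k$-tolerance on each of them. Theorems 1 and 3 give the square root law.

**Corollary :** *For every $L\ge2$ and $k\ge1$,*
$$\frac{\sqrt{k+1}}2\ \le\ \liminf_{N\to\infty}\frac{M_k(N,L)}N\ \le\ \limsup_{N\to\infty}\frac{M_k(N,L)}N\ \le\ C\sqrt k .$$
*The same bounds hold for weak tolerance.*

The lower bound is not peculiar to tables. Fix an architecture with $d$ inputs and $D$ parameters, in which consecutive layers are fully connected and no link skips a layer. Let $f_\theta(x)$ be the weighted sum of its output unit. Supply the decision threshold as one more input $u$, so that $(x,u)$ is classified by the sign of $f_\theta(x)-u$.

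We use Fefferman's theorem [18]: outside a closed null set of parameters, the function $f_\theta$ determines $\theta$ up to finitely many permutations and sign symmetries of the units.

**Theorem 4 :** *For almost every $\theta$ and every $k$, there are $2D$ patterns $(x,u)$, labelled by this net, on which every weakly $k$-tolerant net needs at least*
$$\sqrt{(k+1)D}-(k+1)(d+k+2)$$
*hidden units.*

**Proof :** Let $r$ be the maximum over $\theta$ of the dimension spanned by the gradients $\nabla_\theta f_\theta(x)$, $x\in\mathbb R^d$. Choose $x_1,\dots,x_r$ attaining it, and put $b(\theta)=(f_\theta(x_i))_{i\le r}$. By analyticity, $b$ has rank $r$ on an open set of full measure. There, every $f_\theta(x)$ is locally constant on the level manifolds of $b$, which have dimension $D-r$. Fefferman's theorem forces $r=D$. So $b$ is a local diffeomorphism almost everywhere.

Use the lines $u\mapsto(x_i,u)$, and let $M$ be the largest integer strictly below the stated bound, which we may assume positive. Apply Theorem 2, with $d+1$ inputs, to integer translates of the unit cube. It shows that the vectors $b$ for which $M$ hidden units suffice for every $\varepsilon>0$ form a null set. Its preimage under $\theta\mapsto b(\theta)$ is null. For any other $\theta$, take the task $\mathcal T(b(\theta),\varepsilon)$ with a suitable $\varepsilon$. **Q.E.D.**

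## VI Conclusion

For wide logistic nets with a fixed number $L\ge2$ of hidden layers, the worst-case redundancy needed to tolerate $k$ faults is of order $\sqrt k$. Modular redundancy is therefore not optimal for large $k$. No choice of topology or training procedure can reduce the worst-case factor to a constant.

The results have limits. The constant and the additive term in Theorem 1 are large, so it does not improve on triplication for single faults, nor on replication for deep narrow nets. The construction adds layers, uses very large and very small weights, and assumes that fault-free units are exact. The lower bound uses finely separated patterns and makes no claim about tasks of fixed precision. The optimal redundancy in these other regimes, and the exact constant in the square root law, are not settled here.

## VII Appendix

**Proof of Lemma 2 :** Choose $R_1$ larger than every possible $|f_r(\alpha)|$. In parts (A) to (C), assume that all $|v_{r\alpha}|\le R_1$ and that the entries outside $F$ are exact. Put $e_{r\alpha}=v_{r\alpha}-f_r(\alpha)$, and shrink $F$ to the positions where some $e_{r\alpha}\ne0$. Fix $\eta>0$. We build a circuit of cost $O(nk)+\mathrm{poly}(k)$. Note that two polynomials of degree $O(k)$ can be multiplied with $O(k)$ products, since evaluation and interpolation are linear.

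**(A) One error sequence for all $n$ words.** Let $c_\alpha=\prod_{\beta\ne\alpha}(\alpha-\beta)^{-1}$, where $\beta$ ranges over $1,\dots,P$. Then $\sum_\alpha c_\alpha g(\alpha)=0$ whenever $\deg g\le P-2$. So for $0\le i\le4k+1$,
$$s_{ri}:=\sum_\alpha c_\alpha\alpha^iv_{r\alpha}=\sum_{\alpha\in F}c_\alpha e_{r\alpha}\alpha^i .$$
With $O(nk)$ products, compute the coefficients $Q_0,\dots,Q_{4k+1}$ of $\sum_r\big(\sum_is_{ri}X^i\big)^2$. They are also the first coefficients of
$$\sum_r\Big(\sum_{\alpha\in F}\frac{c_\alpha e_{r\alpha}}{1-\alpha X}\Big)^2 .$$
Partial fractions give
$$Q_i=\sum_{\alpha\in F}(A_\alpha i+B_\alpha)\alpha^i,\qquad A_\alpha=c_\alpha^2\sum_re_{r\alpha}^2>0 .$$

Form the matrices $H=(Q_{i+j})$ and $H_\alpha=(Q_{i+j+1}-\alpha Q_{i+j})$, with $0\le i,j\le2k$. We use Kronecker's rank formula. For a sequence $\sum_\beta q_\beta(i)\beta^i$, with distinct nonzero $\beta$ and nonzero polynomials $q_\beta$, every Hankel matrix of order at least $w=\sum_\beta(1+\deg q_\beta)$ has rank $w$. Passing from $Q_i$ to $Q_{i+1}-\alpha Q_i$ lowers the degree of $q_\alpha$ by one and preserves the other degrees. Hence
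$$\operatorname{rank}H=2|F|,\qquad \operatorname{rank}H_\alpha=\begin{cases}2|F|-1&\alpha\in F,\\ 2|F|&\alpha\notin F.\end{cases} \tag{11}$$

**(B) Continuous error flags.** For a symmetric matrix $H$, let $\chi_j(H)$ be the $j$th elementary symmetric function of the eigenvalues of $H^2$. It is positive if $\operatorname{rank}H\ge j$ and zero otherwise. Newton's identities compute it from traces of powers with $\mathrm{poly}(k)$ products.

Fix $\alpha$. The admissible pairs $(f,v)$ form a compact set. Let $K_0$ be its compact subset where all $e_{r\alpha}=0$, and $K_1$ its compact subset where $\max_r|e_{r\alpha}|\ge\eta$. By (11) and compactness, we can successively choose positive numbers $a_1,b_1,a_2,\dots,a_{2k},b_{2k}$ such that:

- on $K_1$, $\chi_1(H)\ge a_1$;
- on $K_0$, $\chi_j(H)\ge a_j/2$ implies $\chi_j(H_\alpha)\ge2b_j$;
- on $K_1$, for $j<2k$, $\chi_j(H_\alpha)\ge b_j$ implies $\chi_{j+1}(H)\ge a_{j+1}$.

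Define
$$t_\alpha=\rho\Big(\sum_{j=1}^{2k}\rho\big(2\chi_j(H)/a_j-1\big)\,\rho\big(2-\chi_j(H_\alpha)/b_j\big)\Big).$$
On $K_0$ every term vanishes, so $t_\alpha=0$. On $K_1$, take the first $j$ with $\chi_j(H_\alpha)<b_j$, which exists because $\operatorname{rank}H_\alpha<2k$. Then $\chi_j(H)\ge a_j$, the $j$th term equals 1, and $t_\alpha=1$.

**(C) Recovery.** Put $\Lambda(X)=\prod_\alpha(1-t_\alpha X/\alpha)$. It has degree at most $k$ and constant term 1. Its coefficients, and those of $1/\Lambda$ modulo $X^\kappa$, can be computed with $\mathrm{poly}(k)$ products. They are bounded in terms of $k$ alone.

At each position, either $\Lambda(\alpha)=0$ or all $|e_{r\alpha}|<\eta$. Therefore
$$\Lambda(\alpha)v_{r\alpha}=(\Lambda f_r)(\alpha)+O_k(\eta).$$
Since $\deg(\Lambda f_r)<P$, interpolation gives $\Lambda f_r$ with error $O_k(\eta)$. Multiplication by $1/\Lambda$ modulo $X^\kappa$ then gives $f_r$ with error $O_k(\eta)$. This takes $O(k)$ products for each $r$. Choose $\eta$ to make the error less than $\tau/3$.

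**(D) Conversion to a net.** Precede the circuit by ramps that clip each input to $[-R_1,R_1]$. The resulting function is uniformly continuous on $\mathbb R^{nP}$. Before that, pass each input through the single unit realizing the first expression in (2). Its value is bounded by $2/\gamma$ for every real input.

For small $\gamma$ and $\tau'$, the entries outside $F$ are then so close to their exact values that the output changes by less than $\tau/3$. Finally, apply Lemma 1 with accuracy $\tau/3$ on $[-2/\gamma,2/\gamma]^{nP}$. **Q.E.D.**

**Proof of Lemma 3 :** The inputs are divided into blocks of size $s=16k^3$. We locate the corrupted blocks and recompute only those.

**(A) Check sets.** There are six partitions of $\{1,\dots,s\}$, each into $16k^2$ possibly empty cells, such that every nonempty set of at most $k$ positions meets some cell in exactly one point.

To see this, assign positions to cells independently and uniformly. If a set of $j\le k$ positions has no isolated element in a partition, at least $j/2$ of its elements land in cells occupied by earlier ones. This has probability at most $2^j(16k)^{-j/2}=(4k)^{-j/2}$. For six independent partitions, the total failure probability is at most
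$$\sum_{j\ge1}s^j(4k)^{-3j}=\sum_{j\ge1}4^{-j}<1 .$$

Choose a prime $q$ with $k^2<q\le2k^2$. Use $q^3$ blocks, indexed by the polynomials $B$ of degree at most 2 over $\mathbb F_q$, as in the superimposed codes of [15]. Thus $m=q^3s$.

**(B) Detection.** Let $\tilde y_i$ be the possibly corrupted unprotected results. For each cell $I$ of each block, compute $Y_I=\sigma(\sum_{i\in I}z_i)$ by a protected step, and form
$$\Delta_I=(1-Y_I)\prod_{i\in I}\tilde y_i-Y_I\prod_{i\in I}(1-\tilde y_i).$$
If all results in $I$ are correct, then $\Delta_I=0$, because $\sigma(z)/(1-\sigma(z))=e^z$. If exactly one is wrong, then $\Delta_I\ne0$, because $\Delta_I$ is affine in that result with positive slope.

Let $\Gamma_B$ be the sum of $\Delta_I^2$ over the cells of block $B$. By (A), it is positive exactly when the block contains an error. By compactness there is $\delta>0$ such that $\Gamma_B\ge3\delta$ whenever some error in the block has size at least $\eta$. Put
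$$t_B^{(j)}=\rho(\Gamma_B/\delta-j)\qquad(j=0,1,2).$$
At most $k$ blocks have $t_B^{(0)}>0$. Also, $t_B^{(j+1)}>0$ implies $t_B^{(j)}=1$.

**(C) Recomputation.** For $a\in\mathbb F_q$, taken in any fixed order, define
$$\omega_a=\prod_{v\in\mathbb F_q}\rho\Big(2-\sum_{B(a)=v}t_B^{(0)}\Big),\qquad \lambda_a=\omega_a\prod_{a'<a}(1-\omega_{a'}).$$
Two distinct block indices agree at no more than two points, and $k(k-1)<q$. So for some $a$, the values $B(a)$ of the corrupted blocks are distinct, and $\omega_a=1$. The $\lambda_a$ are therefore nonnegative and sum to 1. If $\lambda_a>0$, no two blocks with $t_B^{(0)}=1$ have the same value at $a$.

Write $z_{Br}$ for the input in position $r$ of block $B$. Compute, with protected evaluations of $\sigma$,
$$U_{avr}=\lambda_a\,\sigma\Big(\sum_{B(a)=v}t_B^{(1)}z_{Br}\Big),$$
and output
$$y_{Br}=\big(1-t_B^{(2)}\big)\tilde y_{Br}+t_B^{(2)}\sum_aU_{a,B(a),r}.$$

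Suppose that $t_B^{(2)}>0$ and $\lambda_a>0$. Then $t_B^{(1)}=t_B^{(0)}=1$. Every other block $B'$ with $B'(a)=B(a)$ has $t_{B'}^{(0)}<1$, and hence $t_{B'}^{(1)}=0$. So $U_{a,B(a),r}=\lambda_a\sigma(z_{Br})$. In all cases, therefore,
$$y_{Br}=\big(1-t_B^{(2)}\big)\tilde y_{Br}+t_B^{(2)}\sigma(z_{Br}).$$
This lies in $[0,1]$. It is within $\eta$ of $\sigma(z_{Br})$, since an error of size at least $\eta$ forces $t_B^{(2)}=1$.

Each position lies in six cells, so the number of products is $O(m)$. The number of protected steps is $96k^2q^3+3q^3+q^2+q^2s=O(m/k)$. **Q.E.D.**
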